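\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Rp}{\mathbb R^p}
\newcommand{\Sp}{\mathbb S}
\newcommand{\E}{\mathbb E}
\newcommand{\nA}[1]{\|#1\|_{\mathcal A}}
\title{On Rigidity and Flexibility of Q-Q Orthogonality under Heavy-Tailed Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A return distribution is Q-Q orthogonal if each portfolio has a hyperplane of weight perturbations that leave Value-at-Risk unchanged to first order at every level. The multivariate $t$ law is the basic example. We ask which other heavy-tailed laws have this property, and which Value-at-Risk functions they produce. The question is a form of Eaton's problem of describing the homogeneous functions $\gamma$ for which some nonconstant function of $\gamma(w)$ is a characteristic function. Embedding in some $L_\beta$, $0<\beta\le2$, is sufficient by a theorem of L\'evy, and embedding in $L_0$ is necessary by a theorem of Koldobsky.

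We prove a sharp partial converse to Koldobsky's theorem. Every even, positive, Dini-continuous density on the sphere is the angular density of a Q-Q orthogonal law, and this fails for every modulus of continuity that is not Dini. We then show that L\'evy's condition is not necessary. In each dimension $p\ge3$ there are norms that occur as Value-at-Risk functions, but only for laws violating any moment condition prescribed in advance. For real-analytic $\gamma$, L\'evy's condition is necessary and sufficient. Finally, we determine exactly which normal variance mixtures force a Q-Q orthogonal law to be elliptical. For Student $t_\nu$ losses the condition is $\nu\ge2$.
\end{abstract}

\section{Notation}

\begin{itemize}
\item $R\in\Rp$, $w\in\Rp$, $-w^\top R$: Return vector, weight vector, and loss
\item $q_\alpha(w)$, $\hat q_\alpha(w)$: Population and sample $\alpha$-quantiles of the loss
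\item $\Sp$, $\sigma$, $c_0=1/\sigma(\Sp)$: Unit sphere, surface measure, and uniform density
\item $U=R/\|R\|$: Direction of the return; its law is the \emph{angular law}
\item $\langle x\rangle=1+\|x\|$, where $\|\cdot\|$ is the Euclidean norm
\item $\omega_g(\delta)=\sup\{|g(u)-g(v)|:\|u-v\|\le\delta\}$: Modulus of continuity on $\Sp$; the function $g$ is \emph{Dini} if $\int_0^1\omega_g(\delta)\,d\delta/\delta<\infty$
\item $\check\eta(x)=\eta^\vee(x)=(2\pi)^{-p}\int e^{-iw^\top x}\eta(w)\,dw$: Inverse Fourier transform
\item $Z$: Standard normal variable
\item $N=2p+2$: A fixed order of differentiation
\item $C$, $c$: Positive constants, depending only on $p$ unless stated otherwise
\end{itemize}

\section{Introduction}

The Value-at-Risk (VaR) of a portfolio $w$ is the quantile $q_\alpha(w)$. For estimated weights $\hat w$, Lakshminarayan \cite{laks} writes $\hat q_\alpha(\hat w)-q_\alpha(w_0)=D_1+D_2+D_3$. The terms $D_2$ and $D_3$ are the linear term and the remainder in Bahadur's representation \cite{bahadur}, and they are now understood uniformly over directions \cite{ahidar}. The term $D_1=q_\alpha(\hat w)-q_\alpha(w_0)$ depends on the geometry of the return distribution. For the multivariate $t_\nu$ law with $\nu>2$, it is shown in \cite{laks} that the whole loss distribution is stationary along a tangent space of weight perturbations, so that $D_1$ vanishes there to first order at all levels. This property, called Q-Q orthogonality, is proposed there with a view to returns that may lack second moments. It is therefore natural to ask which laws have it, and what form $D_1$ can take under them.

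This leads to an old problem. By Lemma~\ref{lem:qq} below, Q-Q orthogonality means that all losses have the form $\gamma(w)Y$ in distribution, for a single variable $Y$. Eaton \cite{eaton} called such a vector a \emph{version} of $Y$. The function $\gamma$ is its \emph{standard}, and Eaton's problem is to say which standards occur. Versions are also called pseudo-isotropic vectors \cite{misiewicz}, and they support fund separation in portfolio theory \cite{framstad}. In analytic terms one asks when a nonconstant function of $\gamma$ can be positive definite, a question that goes back to Schoenberg \cite{schoenberg}.

Say that $\gamma$ embeds in $L_\beta$ if $\gamma(w)^\beta=\int_\Sp|w^\top u|^\beta m(du)$ for a finite measure $m$. Say that it embeds in $L_0$ if $\log\gamma(w)=\int_\Sp\log|w^\top u|\,m(du)+\text{const}$ for a probability measure $m$ \cite{kkyy}. The general results known are
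\begin{equation}\label{eq:known}
\gamma\text{ embeds in some }L_\beta,\ 0<\beta\le2
\ \Longrightarrow\ \gamma\text{ is a standard}
\ \Longrightarrow\ \gamma\text{ embeds in }L_0 .
\end{equation}
The first implication is L\'evy's construction of stable vectors \cite{levy}. It can be reversed if $Y$ has a finite moment of some positive order, because $\E|w^\top R|^\beta=\gamma(w)^\beta\E|Y|^\beta$; see \cite{misiewicz}. In particular, a version with finite variance is elliptical. The second implication was conjectured by Lisitsky \cite{lisitsky} and proved by Koldobsky \cite{kold11}. It cannot be reversed: every three-dimensional norm embeds in $L_0$ \cite{kkyy}, while the $\ell_q^3$ norms with $q>2$ are not standards, by results of Lisitsky and Zastavnyi \cite{zastavnyi}. To our knowledge, all previously known standards embed in some $L_\beta$, and it was open whether there are others.

\section{Our Contribution}

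We prove three results. First, the second implication in \eqref{eq:known} can be reversed whenever the representing measure has a positive Dini density, and Dini's condition is exact. The representing measure is the angular law of the returns. Elliptical models allow only the finite-dimensional family of angular Gaussian laws \cite{tyler}, so Q-Q orthogonality is far less restrictive than ellipticity. Second, the first implication in \eqref{eq:known} cannot be reversed, even for three-dimensional norms close to the Euclidean norm, although it can be reversed for real-analytic $\gamma$. Third, among normal variance mixtures we find the exact boundary between the losses $Y$ that have only elliptical versions and those that have an infinite-dimensional family of versions.

The method is to build a \emph{signed} density with the required projections, and to show that it has an integrable radial majorant. For this we use the convolution algebra of Beurling \cite{beurling,blt}. The signed density has positive total mass along each ray, and a random change of scale then removes its negative part. For the negative results, we show that a feature of width $1/\lambda$ in the angular law is carried by returns of size about $\lambda$.

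\section{Preliminaries and Assumptions}

We work under the following conventions.
\begin{itemize}
\item The dimension is $p\ge2$, and $\mathbb P(w^\top R=0)=0$ for all $w\ne0$.
\item The location is zero. Adding a location $\mu$ shifts $q_\alpha(w)$ by $-w^\top\mu$ and intersects the tangent space with $\mu^\perp$, as in \cite{laks}.
\item No moment of $R$ is assumed to be finite.
\end{itemize}

\subsection{Q-Q orthogonality and versions}

The law of $R$ is \emph{Q-Q orthogonal} if each loss with $w\neq0$ has a continuous distribution function, each $q_\alpha$ is differentiable on $\Rp\setminus\{0\}$, and each $w\ne0$ has a linear hyperplane $\mathcal T_w$ such that
\[
v^\top\nabla q_\alpha(w)=0\qquad\text{for all }v\in\mathcal T_w\text{ and all }\alpha\in(0,1).
\]
For $t_\nu(0,\Sigma)$, one has $\mathcal T_w=\{v:v^\top\Sigma w=0\}$.

A \emph{gauge} is a continuous, even, positively homogeneous function of degree one that is positive off the origin. The vector $R$ is a \emph{version of $Y$ with standard $\gamma$} if $\gamma$ is a gauge and $w^\top R$ has the law of $\gamma(w)Y$ for all $w$. Then $R$ and $Y$ are symmetric, and $q_\alpha(w)=y_\alpha\gamma(w)$, where $y_\alpha$ is the $\alpha$-quantile of $Y$.

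\begin{lemma}[Q-Q orthogonal laws are versions]\label{lem:qq}
A law is Q-Q orthogonal if and only if it is a version of a variable without atoms, with a standard that is differentiable off the origin.
\end{lemma}

\begin{proof}
For such a version, take $\mathcal T_w=\nabla\gamma(w)^\perp$. Conversely, let the law be Q-Q orthogonal, put $\gamma=q_{3/4}-q_{1/4}>0$, and let $n_w$ be normal to $\mathcal T_w$. Each $\nabla q_\alpha(w)$ is a multiple of $n_w$. Euler's identity $w^\top\nabla q_\alpha=q_\alpha$ gives $w^\top n_w\ne0$ and $\nabla q_\alpha=q_\alpha n_w/(w^\top n_w)$. Hence $\nabla(q_\alpha/\gamma)=0$ on the connected set $\Rp\setminus\{0\}$, and $-w^\top R$ has the law of $\gamma(w)Y$ for a fixed $Y$. Since $\gamma(w)|Y|$ and $\gamma(-w)|Y|$ have the same law, $\gamma$ is even.
\end{proof}

\subsection{The angular law determines $D_1$}

For positive measures, the next lemma is a form of Koldobsky's theorem \cite{kold11}. We need it for signed measures as well.

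\begin{lemma}[Angular formula]\label{lem:angular}
Let $\gamma$ be a gauge and let $\mathbb P(Y=0)=0$. Let $M$ be a finite signed measure on $\Rp\setminus\{0\}$ whose image under $x\mapsto w^\top x$ is the law of $\gamma(w)Y$ for each $w\ne0$. Suppose that $M\ge0$, or that $\log(|w^\top x|/\|x\|)$ is $|M|$-integrable for each $w\ne0$. Then
\[
\log\frac{\gamma(w)}{\gamma(w_0)}=\int\log\frac{|w^\top x|}{|w_0^\top x|}\,M(dx),\qquad w,w_0\ne0 .
\]
\end{lemma}

\begin{proof}
Call the integrand $\Delta$. Let $T_n$ be truncation to $[-n,n]$, and put $\Delta_n=T_n(\log|w^\top x|)-T_n(\log|w_0^\top x|)$. By bounded convergence,
\[
\int\Delta_n\,dM=\E\bigl\{T_n(\log|Y|+\log\gamma(w))-T_n(\log|Y|+\log\gamma(w_0))\bigr\}\longrightarrow\log\frac{\gamma(w)}{\gamma(w_0)} .
\]
Also $\Delta_n^\pm\uparrow\Delta^\pm$, so dominated convergence settles the second case. If $M\ge0$, Fubini's theorem gives one $w_0$ for which $\log(|w_0^\top x|/\|x\|)$ is integrable. For this $w_0$ and any $w\ne0$, the function $\Delta^+$ is integrable, and then so is $\Delta^-$ by monotone convergence. Thus the first case reduces to the second.
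\end{proof}

Consequently, under any Q-Q orthogonal law,
\begin{equation}\label{eq:D1}
D_1=q_\alpha(w_0)\left\{\exp\left(\int_\Sp\log\frac{|\hat w^\top u|}{|w_0^\top u|}\,\mathbb P(U\in du)\right)-1\right\}.
\end{equation}
To find the possible forms of $D_1$ is therefore to find the possible angular laws.

\section{Main Results and Organization of the Paper}

\begin{theorem}[Angular laws]\label{thm:dini}
Let $p\ge2$.
\begin{enumerate}
\item[(i)] Every even, strictly positive, Dini probability density $G$ on $\Sp$ is the angular density of a Q-Q orthogonal law. Its standard is proportional to $\exp\int_\Sp\log|w^\top u|\,G(u)\,d\sigma(u)$.
\item[(ii)] Let $\omega$ be continuous, increasing and concave, with $\omega(0)=0$ and $\int_0^1\omega(\delta)\,d\delta/\delta=\infty$. There is an even, strictly positive probability density $G$ with $\omega_G\le\omega$ that is not the angular density of any version.
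\end{enumerate}
\end{theorem}

\begin{theorem}[Standards beyond stable laws]\label{thm:moment}\leavevmode
\begin{enumerate}
\item[(i)] Let $p\ge3$, and let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded. There is a norm $\gamma$ on $\Rp$ which is the standard of a Q-Q orthogonal law, and such that $\E\Phi(|Y|)=\infty$ whenever $Y$ has a version with standard $\gamma$. It can be chosen arbitrarily close to the Euclidean norm in $C^{p-1}(\Sp)$. Taking $\Phi(y)=\log(1+y)$ gives a standard that embeds in no $L_\beta$, $0<\beta\le2$.
\item[(ii)] Let $p\ge2$. A gauge that is real-analytic off the origin is a standard if and only if it embeds in $L_\beta$ for some $0<\beta\le2$.
\end{enumerate}
\end{theorem}

The restriction $p\ge3$ in part (i) is necessary, because every two-dimensional norm embeds in $L_1$ \cite{herz}.

\begin{theorem}[Threshold for ellipticity]\label{thm:t}
Let $p\ge2$ and $Y=SZ$, where $S>0$ is independent of $Z$. Consider the condition that, for some $c_S>0$,
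\begin{equation}\label{eq:flex}
r^{p+2}\,\E[S^{-p};S>r]\ \ge\ c_S\,\E[S^2;S\le r]\qquad\text{for all }r>0 .
\end{equation}
If \eqref{eq:flex} fails, every version of $Y$ in $\Rp$ is elliptical. If \eqref{eq:flex} holds, every gauge in some $C^N(\Sp)$ neighborhood of the Euclidean norm is the standard of a version of $Y$. In particular, all versions of the Student $t_\nu$ law are multivariate $t_\nu$ if and only if $\nu\ge2$.
\end{theorem}

In the Student case, rigidity for $\nu\ge2$ also follows from the classical moment argument. For $\nu\le1$, non-elliptical versions can be obtained by mixing Cauchy vectors. What Theorem~\ref{thm:t} adds is the exact criterion and the remaining range of $\nu$.

Section~\ref{sec:kernel} constructs the signed density and gives a criterion for positivity. Section~\ref{sec:t} proves Theorem~\ref{thm:t}. Section~\ref{sec:local} studies localized perturbations of the angular law. Section~\ref{sec:main} uses them to prove Theorems~\ref{thm:dini} and~\ref{thm:moment}. Two smoothness estimates are deferred to the Appendix.

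\section{Kernel Bounds and Signed Versions}\label{sec:kernel}

Let $\mathcal G$ be the space of even continuous functions on $\Sp$ with integral zero. For $g\in\mathcal G$ put
\[
h_g(w)=\int_\Sp\log|w^\top u|\,g(u)\,d\sigma(u),\qquad \gamma_g(w)=\|w\|e^{h_g(w)} .
\]
The function $h_g$ is homogeneous of degree zero, and $\sup|h_g|\le C\|g\|_\infty$. The map $g\mapsto h_g$ commutes with rotations, so $h_g$ is continuous, and it is smooth when $g$ is smooth. By Lemma~\ref{lem:angular}, a version with angular density $c_0+g$ has a standard proportional to $\gamma_g$. Subdividing arcs gives
\begin{equation}\label{eq:mod}
\omega_g(a\delta)\le C(1+a)\,\omega_g(\delta),\qquad \|g\|_\infty\le\omega_g(2)\le C\omega_g(\delta)/\delta\qquad(a>0,\ 0<\delta\le1).
\end{equation}

\subsection{The logarithmic kernel}

\begin{lemma}[Kernel bounds]\label{lem:kernel}
Let $g\in\mathcal G$. If $h_g$ is constant, then $g=0$. If $\eta$ is smooth and supported in $\{e^{-1}\le\|w\|\le e\}$, then
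\[
|(\eta h_g)^\vee(x)|\le C\|\eta\|_{C^N}\min\bigl\{\|g\|_{L_1}\langle x\rangle^{-1},\ \langle x\rangle^{-p}\,\omega_g(1/\langle x\rangle)\bigr\}.
\]
\end{lemma}

\begin{proof}
For $a\ne0$ and $M\ge1$, the integral $\int_0^M(\cos ar-\mathbf 1_{r\le1})\,dr/r$ is bounded by $C(1+|\log|a||)$. As $M\to\infty$ it tends to $-\log|a|$ minus Euler's constant. Put $a=w^\top u$ and integrate against $g$. With $\Omega(y)=g(y/\|y\|)\|y\|^{-p}$, dominated convergence gives, for every Schwartz function $\eta$,
\begin{equation}\label{eq:conv}
(\eta h_g)^\vee(x)=-\int_{\Rp}\bigl\{\check\eta(x-y)-\check\eta(x)\mathbf 1_{\|y\|\le1}\bigr\}\,\Omega(y)\,dy .
\end{equation}
If $h_g$ is constant, take $x=0$ and an arbitrary $\check\eta\in C_c^\infty(\Rp\setminus\{0\})$. This gives $\Omega=0$.

Now let $\eta$ be as in the statement, with $\|\eta\|_{C^N}=1$. Then $|\check\eta|+\|\nabla\check\eta\|\le C\langle x\rangle^{-N}$ and $\int\check\eta=0$. The unit ball contributes at most $C\|g\|_{L_1}\langle x\rangle^{-N}$ to \eqref{eq:conv}. In polar coordinates, its complement contributes at most
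\[
C\|g\|_{L_1}\int_1^\infty\bigl(1+|r-\|x\||\bigr)^{-N}\frac{dr}r\le C\|g\|_{L_1}\langle x\rangle^{-1}.
\]
This proves the first bound, and by \eqref{eq:mod} also the second when $\|x\|\le4$.

Let $\rho=\|x\|>4$. The region $\|y-x\|>\rho/2$ contributes at most $C\|g\|_\infty\rho^{p-N}\le C\rho^{-p}\omega_g(1/\rho)$. In the remaining region we may replace $\Omega(y)$ by $\Omega(y)-\Omega(x)$ at the same cost, because $\int\check\eta=0$. There \eqref{eq:mod} gives $|\Omega(y)-\Omega(x)|\le C\rho^{-p}\langle x-y\rangle\,\omega_g(1/\rho)$. Integration against $\langle x-y\rangle^{-N}$ completes the proof.
\end{proof}

\subsection{Radial majorants}

Suppose $\phi$ is the Fourier transform of an integrable function $k$ that is continuous off the origin. Put
\[
k^*(x)=\sup_{\|y\|\ge\|x\|}|k(y)|,\qquad [\phi]=\int_{\Rp}k^*(x)\,dx,\qquad \mathcal K\phi(s,u)=e^{ps}k(e^su)\quad(s\in\mathbb R,\ u\in\Sp).
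\]
The functions with $[\phi]<\infty$ form a Banach space, and the norm is invariant under dilations of $\phi$. For such $\phi$, the function $\mathcal K\phi$ is bounded and continuous, and
\begin{equation}\label{eq:ray}
\int_{\mathbb R}\sup_u|\mathcal K\phi(s,u)|\,ds\le c_0[\phi],\qquad \mathcal K\{\phi(e^a\cdot)\}(s,u)=\mathcal K\phi(s-a,u).
\end{equation}
The inequality $|k_1*k_2|(y)\le k_1^*(y/2)\|k_2\|_{L_1}+k_2^*(y/2)\|k_1\|_{L_1}$ shows that $[\phi_1\phi_2]\le C[\phi_1][\phi_2]$. We use this only for compactly supported factors.

Fix a smooth radial $\chi\ge0$, supported in $\{e^{-1}\le\|w\|\le e\}$, with $\sum_{j\in\mathbb Z}\chi(e^{-j}w)=1$ for $w\ne0$. For $h$ continuous and homogeneous of degree zero, and for $A$ smooth off the origin, define
\[
\nA h=[\chi h],\qquad \|A\|_\circ=\sum_{j\in\mathbb Z}\|\chi A(e^j\cdot)\|_{C^N}.
\]
Three dilates of $\chi$ sum to one on the support of $\chi$. Dilation invariance and the product inequality therefore give
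\begin{equation}\label{eq:algebra}
\nA{h_1h_2}\le C\nA{h_1}\nA{h_2},\qquad [Ah]\le C\|A\|_\circ\nA h .
\end{equation}
If $A(w)=A_0(\log\|w\|)$, the one-dimensional Sobolev inequality gives $\|A\|_\circ\le C\sum_{i\le N+1}\|A_0^{(i)}\|_{L_1}$. The same bound holds for $A_0(\log\gamma_g)$ with $g$ smooth, with a constant depending on $g$.

Call $g\in\mathcal G$ \emph{tame} if $\nA{h_g}<\infty$. By Lemma~\ref{lem:kernel}, every Dini function in $\mathcal G$ is tame.

\subsection{The signed version}

Let $H(s)=\E\exp(-e^{s+Z})$. Then $H(\log|t|)$ is the characteristic function of $V$, the product of $e^Z$ and an independent standard Cauchy variable. The function $H$ is the convolution of $\exp(-e^s)$ with the normal density. It is therefore entire, and the $L_2$ norms of the Hermite polynomials give $\|H^{(m)}\|_{L_1}\le\sqrt{(m-1)!}$ for $m\ge1$. For tame $g$ and $d$, define
\[
K_g=\mathcal K\{H(\log\gamma_g)\},\qquad J_{g,d}=\mathcal K\{H'(\log\gamma_g)\,h_d\}.
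\]
For any such kernel $K$, write $\widetilde K(t,u)=\int e^{its}K(s,u)\,ds$.

\begin{lemma}[Mass along rays]\label{lem:signed}
Let $g$ and $d$ be tame. The kernels above are well defined, and the following hold.
\begin{enumerate}
\item[(a)] The function $K_g^*(s)=\sup_u|K_g(s,u)|$ is integrable.
\item[(b)] For $|\epsilon|\le1$, we have $\int\sup_u|K_{g+\epsilon d}-K_g-\epsilon J_{g,d}|\,ds\le B\epsilon^2$. Here $B$ depends only on $p$ and on upper bounds for $\nA{h_g}$ and $\nA{h_d}$.
\item[(c)] For all $u$, we have $\int K_g(s,u)\,ds=c_0+g(u)$ and $\int J_{g,d}(s,u)\,ds=d(u)$.
\item[(d)] For $|t|\le1$, we have $|\widetilde J_{0,g}(t,u)|\le C\nA{h_g}$ and
$|\widetilde K_g(t,u)-\widetilde J_{0,g}(t,u)|\le c_0+|t|\exp(C\nA{h_g})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expand
\begin{equation}\label{eq:series}
H(\log\gamma_g(w))=\sum_{m\ge0}\frac{1}{m!}\,H^{(m)}(\log\|w\|)\,h_g(w)^m .
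\end{equation}
The term $m=0$ is the characteristic function of a scale mixture of spherical Cauchy laws. That mixture has a radially decreasing density, so the term has norm one. By \eqref{eq:algebra}, the term of order $m\ge1$ has norm at most $(C\nA{h_g})^m\sqrt{(m+N)!}/m!$. These bounds form a power series with infinite radius of convergence. Part (a) follows from \eqref{eq:ray}, and (b) follows by expanding $(h_g+\epsilon h_d)^m$.

For (c), let $k$ be the inverse transform of $H(\log\gamma_g)$. The function $G(u)=\int K_g(s,u)\,ds$ is the angular marginal of $k$. It is even and continuous, and has integral one. The image of $k\,dx$ under $x\mapsto w^\top x$ is the law of $\gamma_g(w)V$. The radial majorant supplies the integrability required in Lemma~\ref{lem:angular}. That lemma shows that $h_{G-c_0}-h_g$ is constant, so $G=c_0+g$ by Lemma~\ref{lem:kernel}. Applying this to $g+\epsilon d$ and using (b) gives the second identity.

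The first bound in (d) follows from \eqref{eq:ray} and \eqref{eq:algebra}. For the second, let $j\geq1$ and consider $H^{(j)}(a+\log\|w\|)h_g^m$. By \eqref{eq:algebra} it is differentiable in $a$ in the norm $[\,\cdot\,]$. By \eqref{eq:ray}, the transform of its kernel is $e^{ita}$ times the value at $a=0$. So raising $j$ by one multiplies that transform by $it$. The term of order $m\ge2$ in \eqref{eq:series} therefore contributes at most $|t|^{m-1}(C\nA{h_g})^m/m!$ to $\widetilde K_g$. The term $m=1$ contributes $\widetilde J_{0,g}$, and the term $m=0$ contributes at most $c_0$.
\end{proof}

\subsection{Random changes of scale}

Call a finite positive measure $\kappa$ on $\mathbb R$ \emph{admissible} for a gauge $\gamma$ if
\[
\phi_{\kappa,\gamma}(w)=\int H(a+\log\gamma(w))\,\kappa(da)
\]
is positive definite. Here $H(-\infty)=1$ and $H(\infty)=0$.

\begin{lemma}[Positivity criterion]\label{lem:adm}\leavevmode
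\begin{enumerate}
\item[(a)] If a probability measure $\kappa$ is admissible for $\gamma$, then $\phi_{\kappa,\gamma}$ is the characteristic function of a version of a scale mixture of $V$, with standard $\gamma$. Conversely, if $Y$ has a version with standard $\gamma$, then the law of $\log|Y|$ is admissible.
\item[(b)] Let $\kappa_n$ be admissible for $\gamma_n$ and have mass at most one. If $\kappa_n\to\kappa$ vaguely, and $\gamma_n$ tends to a gauge $\gamma$ uniformly on $\Sp$, then $\kappa$ is admissible for $\gamma$.
\item[(c)] For tame $g$, the measure $\kappa$ is admissible for $\gamma_g$ if and only if $\kappa*K_g(\cdot,u)\ge0$ for all $u$. The version in (a) then has angular density $c_0+g$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first assertion of (a) follows from Bochner's theorem and restriction to lines. For the second, $\phi_{\kappa,\gamma}$ is the characteristic function of $VR$, with $V$ independent of the version $R$.

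For (b), pass to a subsequence along which $\kappa_n$ converges weakly on $[-\infty,\infty]$, and let $b$ be the limiting mass at $-\infty$. Then $\phi_{\kappa_n,\gamma_n}\to\phi_{\kappa,\gamma}+b$ boundedly off the origin. The limit is continuous, and its inverse transform is a positive distribution. Hence it is the transform of a finite positive measure. Since $\phi_{\kappa,\gamma}$ vanishes at infinity, that measure has mass exactly $b$ at the origin. Removing this atom proves (b).

For (c), by \eqref{eq:ray}, $\phi_{\kappa,\gamma_g}$ is the transform of the integrable function whose value at $e^su$ is $e^{-ps}(\kappa*K_g)(s,u)$. This function is continuous off the origin. Its angular marginal is given by Lemma~\ref{lem:signed}(c).
\end{proof}

\section{Multivariate $t_\nu$ Distribution and Normal Variance Mixtures}\label{sec:t}

\begin{proof}[Proof of Theorem~\ref{thm:t}]
A version of $SZ$ with standard $\gamma$ is a law with characteristic function $\E\exp\{-S^2\gamma(w)^2/2\}$.

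\medskip\noindent\textbf{Case 1: condition \eqref{eq:flex} holds.}
Let $\|\gamma-1\|_{C^N(\Sp)}\le\epsilon$, with $\epsilon$ small. Put $\Delta=\gamma^2-\|w\|^2$ and
\[
\psi=e^{-\gamma^2/2}-e^{-\|w\|^2/2}=-\frac\Delta2\int_0^1e^{-(\|w\|^2+\theta\Delta)/2}\,d\theta .
\]
Homogeneity of $\Delta$ gives $\|\chi\psi(e^j\cdot)\|_{C^N}\le C\epsilon e^{2j}\exp(-ce^{2j})$. Since $N>p+2$,
\[
|\check\psi(x)|\le C\epsilon\sum_{j\in\mathbb Z}e^{j(p+2)}\exp(-ce^{2j})\langle e^jx\rangle^{-N}\le C\epsilon\langle x\rangle^{-p-2}.
\]
Let $\varphi_p$ be the standard normal density on $\Rp$. The function $k(x)=\E\{S^{-p}(\varphi_p+\check\psi)(x/S)\}$ is integrable and has the required transform. For $\|x\|=r>0$,
\[
k(x)\ge(c-C\epsilon)\,\E[S^{-p};S>r]-C\epsilon\,r^{-p-2}\,\E[S^2;S\le r].
\]
By \eqref{eq:flex}, this is nonnegative for all $r$ once $\epsilon$ is small enough.

\medskip\noindent\textbf{Case 2: condition \eqref{eq:flex} fails.}
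There are $r_n>0$ such that $A_n=\E[S^2;S\le r_n]>0$ and $\delta_n=r_n^{p+2}\E[S^{-p};S>r_n]/A_n\to0$. Let $R$ be a version with standard $\gamma$. For real even $\zeta\in C_c^\infty(\Rp\setminus\{0\})$, put
\[
\Psi(s)=\int\check\zeta(w)e^{-s^2\gamma(w)^2/2}\,dw,\qquad I(\zeta)=-\frac12\int\check\zeta(w)\gamma(w)^2\,dw .
\]
Then $\E\zeta(R/\rho)=\E\Psi(S/\rho)$ for $\rho>0$. Since $\int\check\zeta=\zeta(0)=0$, we have $|\Psi(s)-s^2I(\zeta)|\le C's^4$. Also $|\Psi(s)|\le C's^{-p}$. Here $C'$ depends on $\zeta$ and $\gamma$. If $\zeta\ge0$ and $\rho=Mr_n$, splitting at $S=r_n$ gives
\[
0\le\frac{\rho^2}{A_n}\,\E\Psi(S/\rho)\le I(\zeta)+C'M^{-2}+C'M^{p+2}\delta_n .
\]
Letting $n\to\infty$ and then $M\to\infty$ shows that $I(\zeta)\ge0$.

For radial $\zeta$, the value $I(\zeta)$ is a multiple of $\int\check\zeta\,\|w\|^2dw$. This is minus the Laplacian of $\zeta$ at the origin, which is zero. Every $\zeta$ is dominated in absolute value by a radial test function, so positivity forces $I\equiv0$. Thus the Fourier transform of the even function $\gamma^2$ is supported at the origin. Hence $\gamma^2$ is a polynomial, and by homogeneity a quadratic form. So $R$ is elliptical.

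\medskip\noindent\textbf{The Student case.}
Here $S$ has density proportional to $s^{-\nu-1}e^{-\nu/(2s^2)}$. As $r\to0$, the left side of \eqref{eq:flex} has order $r^{p+2}$, and the right side vanishes faster than any power. As $r\to\infty$, the left side has order $r^{2-\nu}$. The expectation on the right has order $r^{2-\nu}$, $\log r$ or $1$, according as $\nu<2$, $\nu=2$ or $\nu>2$. Both sides are positive and continuous, so \eqref{eq:flex} holds exactly when $\nu<2$.
\end{proof}

\section{Local Perturbations of the Angular Law}\label{sec:local}

Write $u=(u_1,u')$, and let $e_1$ be the first coordinate vector. Fix a smooth nonincreasing function $b$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $\lambda\ge20$ put
\[
b_\lambda(u)=b(\lambda\|u'\|),\qquad d_\lambda=b_\lambda-c_0\int_\Sp b_\lambda\,d\sigma\ \in\mathcal G .
\]
Then $|d_\lambda|\le1$, and $d_\lambda(e_1)\to1$ as $\lambda\to\infty$.

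\begin{lemma}[Width $1/\lambda$ corresponds to radius $\lambda$]\label{lem:atom}
We have $\nA{h_{d_\lambda}}\le C$. For each smooth $g\in\mathcal G$ there is an integrable function $E_g$, not depending on $\lambda$, such that $|J_{g,d_\lambda}(s,u)|\le E_g(s-\log\lambda)$.
\end{lemma}

\begin{proof}
We have $\|d_\lambda\|_{L_1}\le C\lambda^{1-p}$ and $\omega_{d_\lambda}(\delta)\le C\lambda\delta$. Lemma~\ref{lem:kernel} gives
\[
|(\eta h_{d_\lambda})^\vee(x)|\le C\|\eta\|_{C^N}\min\{\lambda^{1-p}\|x\|^{-1},\ \lambda\|x\|^{-p-1}\}.
\]
The minimum is radially decreasing, and its integral is finite and independent of $\lambda$. This proves the first claim. It also gives $|\mathcal K(\eta h_{d_\lambda})(s,u)|\le C\|\eta\|_{C^N}e^{-|s-\log\lambda|}$. Since $\|H'(\log\gamma_g)\|_\circ<\infty$, we can write $H'(\log\gamma_g)=\sum_j\eta_j(e^{-j}\cdot)$, where the $\eta_j$ are supported in the annulus and $\sum_j\|\eta_j\|_{C^N}<\infty$. By \eqref{eq:ray}, we may take $E_g(s)=C\sum_j\|\eta_j\|_{C^N}e^{-|s+j|}$.
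\end{proof}

\subsection{Two families of closed sets}

For an integer $m\ge1$, let $\mathcal C_m$ be the set of gauges having an admissible measure $\kappa$ with $\kappa(\mathbb R)\le1$ and $\kappa[-m,m]\ge0.9$. For $\Phi$ as in Theorem~\ref{thm:moment}, let $\mathcal C_m^\Phi$ be the set of gauges for which $\kappa$ can also be chosen with $\Phi(e^s)\,\kappa(s,\infty)\le m$ for all $s$.

By Lemma~\ref{lem:adm}(a), every standard lies in some $\mathcal C_m$. By Markov's inequality, the standard of a version with $\E\Phi(|Y|)<\infty$ lies in some $\mathcal C_m^\Phi$. The constraints on $\kappa$ are preserved under vague limits. Helly's theorem and Lemma~\ref{lem:adm}(b) therefore show that both sets are closed under uniform convergence of gauges on $\Sp$. In particular:
\begin{equation}\label{eq:open}
\text{if $\gamma_g$ lies outside one of these sets, so does $\gamma_{g+d}$ for all $d\in\mathcal G$ with $\|d\|_\infty$ small.}
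\end{equation}

\subsection{A narrow dip forces a heavy tail}

\begin{lemma}\label{lem:dip}
Let $g\in\mathcal G$ be smooth and let $m\ge1$. For each sufficiently small $\epsilon>0$, we have $\gamma_{g-\epsilon d_\lambda}\notin\mathcal C_m^\Phi$ for all large $\lambda$.
\end{lemma}

\begin{proof}
Put $\ell=\log\lambda$. Let $\tau$ equal $0$ on $(-\infty,\ell/3]$ and $1$ on $[2\ell/3,\infty)$, and be linear in between. Suppose that $\kappa$ witnesses $\gamma_{g-\epsilon d_\lambda}\in\mathcal C_m^\Phi$. By Lemma~\ref{lem:adm}(c) and Lemma~\ref{lem:signed}(b),
\begin{equation}\label{eq:test}
0\le\iint\tau(s+a)\bigl\{K_g(s,e_1)-\epsilon J_{g,d_\lambda}(s,e_1)\bigr\}\,ds\,\kappa(da)+B\epsilon^2 .
\end{equation}
By Lemma~\ref{lem:atom}, $B$ does not depend on $\lambda$.

The contribution of $K_g$ is at most $\|K_g^*\|_{L_1}\,m/\Phi(e^{\ell/6})+\int_{\ell/6}^\infty K_g^*$, which tends to zero as $\lambda\to\infty$. By Lemma~\ref{lem:signed}(c) and Lemma~\ref{lem:atom}, uniformly in $a$,
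\[
\left|\int\tau(s+a)J_{g,d_\lambda}(s,e_1)\,ds-\tau(\ell+a)\,d_\lambda(e_1)\right|\le\int E_g(s)\min\{1,3|s|/\ell\}\,ds\longrightarrow0 .
\]
Finally, $\int\tau(\ell+a)\,\kappa(da)\ge0.9$ when $\ell\ge3m$. So \eqref{eq:test} gives $0\le-0.9\epsilon+B\epsilon^2+o(1)$, uniformly in $\kappa$. This is impossible when $B\epsilon<0.9$ and $\lambda$ is large.
\end{proof}

\subsection{Oscillation over many scales obstructs positivity}

\begin{lemma}\label{lem:osc}
Let $\omega$ be as in Theorem~\ref{thm:dini}(ii). Given a smooth $g\in\mathcal G$, an integer $m\ge1$ and $\epsilon>0$, there is a smooth $d\in\mathcal G$ such that $\omega_d\le\epsilon\omega$ and $\gamma_{g+d}\notin\mathcal C_m$.
\end{lemma}

\begin{proof}
We may assume that $\epsilon\omega(2)\le1$. Fix $M>0$. For $T\ge3$, put $t=\pi/T$ and $\lambda_j=e^{jT}$. Since $\omega$ is not Dini, $\sum_j\omega(1/\lambda_{2j+1})=\infty$. So for any $\epsilon'>0$ we can form a finite sum
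\[
d=\sum_{j\ge1}a_j\,(d_{\lambda_{2j}}-d_{\lambda_{2j+1}}),\qquad 0\le a_j\le\epsilon'\omega(1/\lambda_{2j+1}),\qquad\sum_ja_j=M .
\]
The functions $b_{\lambda_{2j}}-b_{\lambda_{2j+1}}$ have disjoint supports, take values in $[0,1]$, and have Lipschitz constants at most $C\lambda_{2j+1}$. Concavity and monotonicity give $\omega(1/\lambda)\min\{1,\lambda\delta\}\le\omega(\delta)$. Any two points meet at most two of the supports, so $\omega_d\le C\epsilon'\omega$. Choose $\epsilon'=\epsilon/C$. Then $\|d\|_\infty\le1$ by \eqref{eq:mod}, and $\nA{h_d}\le CM$ by Lemma~\ref{lem:atom}.

Lemma~\ref{lem:signed}(c) and Lemma~\ref{lem:atom} give
\[
\bigl|\widetilde J_{0,d_\lambda}(t,e_1)-\lambda^{it}d_\lambda(e_1)\bigr|\le\int E_0(s)\,|e^{its}-1|\,ds .
\]
The right side does not depend on $\lambda$, and it tends to zero with $t$. Since $\lambda_j^{it}=(-1)^j$, it follows that $\widetilde J_{0,d}(t,e_1)\to2M$ as $T\to\infty$. By Lemma~\ref{lem:signed}(d),
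\begin{equation}\label{eq:large}
|\widetilde K_{g+d}(t,e_1)|\ge2M-C\nA{h_g}-c_0-o(1).
\end{equation}

Suppose that $\kappa$ witnesses $\gamma_{g+d}\in\mathcal C_m$. If $t\le1/(10m)$, then $|\int e^{ita}\kappa(da)|\ge1/2$. The function $\kappa*K_{g+d}(\cdot,e_1)$ is nonnegative, so its Fourier transform is bounded by its integral. Hence $|\widetilde K_{g+d}(t,e_1)|\le2(c_0+\|g\|_\infty+1)$. This contradicts \eqref{eq:large} if we take first $M$ and then $T$ large.
\end{proof}

\section{Proofs of the Main Theorems}\label{sec:main}

\subsection{Existence under Dini's condition}

\begin{lemma}[Removing the negative part]\label{lem:exist}
If $g$ is tame and $G=c_0+g$ is strictly positive, then some probability measure is admissible for $\gamma_g$.
\end{lemma}

\begin{proof}
Let $\delta=\min G$. Choose $T$ so that $Q(s)=K_g^*(s)\mathbf 1_{|s|>T}$ has integral at most $\delta/8$. Choose $\theta>0$ so that $(e^{\theta T}-1)\|K_g^*\|_{L_1}\le\delta/4$. Define
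\[
\rho=e^{-\theta|\cdot|}*\sum_{j\ge0}(4Q/\delta)^{*j},
\]
where the zeroth convolution power is the unit mass at zero. The series has total mass at most $2$, so $\rho$ is positive, bounded and integrable. By construction,
\[
Q*\rho\le\tfrac\delta4\,\rho,\qquad |\rho(s-a)-\rho(s)|\le(e^{\theta T}-1)\rho(s)\quad\text{for }|a|\le T .
\]
Lemma~\ref{lem:signed}(c) now gives, for all $s$ and $u$,
\[
|(\rho*K_g)(s,u)-G(u)\rho(s)|\le\int K_g^*(a)\,|\rho(s-a)-\rho(s)|\,da\le\Bigl(\frac\delta4+\frac\delta4+\frac\delta8\Bigr)\rho(s).
\]
Thus $\rho*K_g>0$. Normalize $\rho$ and apply Lemma~\ref{lem:adm}(c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dini}]
(i) The function $g=G-c_0$ is Dini, hence tame. Lemmas~\ref{lem:exist} and~\ref{lem:adm} give a version with standard $\gamma_g$ and angular density $G$, whose projections have no atoms. The standard is differentiable by Lemma~\ref{lem:C1} in the Appendix. So the law is Q-Q orthogonal by Lemma~\ref{lem:qq}.

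(ii) Start from $g_0=0$. Use Lemma~\ref{lem:osc} to choose smooth $g_m\in\mathcal G$ with $\gamma_{g_m}\notin\mathcal C_m$ and $\omega_{g_m-g_{m-1}}\le\epsilon_m\omega$. Then $\|g_m-g_{m-1}\|_\infty\le\epsilon_m\omega(2)$. Each $\epsilon_m$ may be taken as small as we wish after the earlier choices. By \eqref{eq:open}, we can therefore arrange that $g=\lim g_m$ satisfies $\omega_g\le\omega$, $\|g\|_\infty<c_0$, and $\gamma_g\notin\mathcal C_m$ for all $m$. Then $\gamma_g$ is not a standard. By Lemma~\ref{lem:angular}, $c_0+g$ is not the angular density of a version.
\end{proof}

\subsection{Standards that admit no moment}

\begin{proof}[Proof of Theorem~\ref{thm:moment}(i)]
Start from $g_0=0$. Use Lemma~\ref{lem:dip} to choose $g_m=g_{m-1}-\epsilon_md_{\lambda_m}$ with $\gamma_{g_m}\notin\mathcal C_m^\Phi$. By \eqref{eq:open}, the $\epsilon_m$ can be chosen so that $g=\lim g_m$ satisfies $\gamma_g\notin\mathcal C_m^\Phi$ for all $m$, and so that $\epsilon=\sum\epsilon_m$ is as small as we wish. Thus $\E\Phi(|Y|)=\infty$ whenever $Y$ has a version with standard $\gamma_g$.

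By Lemma~\ref{lem:atom} and Lemma~\ref{lem:Cp} in the Appendix,
\[
\|g\|_\infty\le\epsilon,\qquad\nA{h_g}\le C\epsilon,\qquad\|h_g\|_{C^{p-1}(\Sp)}\le C\epsilon .
\]
For $\epsilon<c_0$, Lemmas~\ref{lem:exist}, \ref{lem:adm} and~\ref{lem:qq} show that $\gamma_g$ is the standard of a Q-Q orthogonal law. At $w\in\Sp$, the Hessian of $\gamma_g$ annihilates $w$. Since $p-1\ge2$, it is within $C\epsilon$ of the identity on $w^\perp$. Hence $\gamma_g$ is a norm for small $\epsilon$.

If $\gamma_g$ embedded in $L_\beta$ with $0<\beta\le2$, it would be the standard of a stable vector, for which $\E\log(1+|Y|)<\infty$. This proves the last assertion.
\end{proof}

\subsection{Real-analytic standards}

The finiteness argument below is the Bautin ideal method; see \cite{fy}.

\begin{proof}[Proof of Theorem~\ref{thm:moment}(ii)]
Sufficiency is L\'evy's theorem. For necessity we use two classical formulas for homogeneous distributions \cite{gs,kold05}.

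First, let $m$ be an even finite complex measure on $\Sp$, and let $0<|z|<1$. Off the origin, the inverse transform of $\int|w^\top u|^zm(du)$ is, in polar coordinates,
\begin{equation}\label{eq:hom}
c(z)\,r^{-1-z}\,dr\,m(du),\qquad c(z)=-\tfrac2\pi\,\Gamma(1+z)\sin(\pi z/2).
\end{equation}
Second, for $-p<\operatorname{Re}z<1-p$, we have $(\gamma^z)^\vee(ru)=r^{-p-z}\Lambda_z(u)$, where
\[
\Lambda_z(u)=(2\pi)^{-p}\,\Gamma(p+z)\cos\frac{\pi(p+z)}2\int_\Sp|\theta_1|^{-p-z}\,\gamma(O_u\theta)^z\,d\sigma(\theta)
\]
and $O_u$ is any rotation with $O_ue_1=u$. The distribution $|\theta_1|^{-p-z}$ continues meromorphically in $z$. So the second formula persists off the origin for $\operatorname{Re}z>-p$, away from a discrete set.

\medskip\noindent\textbf{Step 1: joint analyticity.}
Near any $u_0$, choose $O_u$ analytic in $u$. Then $(z,u)\mapsto\gamma(O_u\,\cdot)^z$ extends holomorphically, with values in $C^\infty(\Sp)$. Hence $z^k\Lambda_z(u)$ is jointly analytic near $(0,u_0)$ for some $k$. The distribution $(\gamma^z)^\vee$ is holomorphic at $z=0$, where it vanishes off the origin. So the Taylor coefficients in $z$ of $z^k\Lambda_z$ vanish up to order $k$. Since $c(z)$ has a simple zero at $0$, the function $G_z(u)=\Lambda_z(u)/c(z)$ is jointly analytic near $\{0\}\times\Sp$.

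\medskip\noindent\textbf{Step 2: a bound on the imaginary axis.}
Let $R$ be a version of $Y$ with standard $\gamma$. Put $m_t(du)=\E[\|R\|^{it};U\in du]$ and $\psi(t)=\E|Y|^{it}$. Then $\int|w^\top u|^{it}m_t(du)=\psi(t)\gamma(w)^{it}$. By \eqref{eq:hom}, $m_t=\psi(t)G_{it}\,\sigma$ for small $t\ne0$, and by continuity also for $t=0$. Since $|m_t|\le m_0$ and $\psi(t)\to1$, we obtain $|G_{it}|\le2G_0$ on $\Sp$ for all small real $t$.

\medskip\noindent\textbf{Step 3: passage to the real axis.}
In this step constants may depend on $\gamma$, $Y$ and $u_0$. Write $G_z(u)=\sum_ja_j(u)z^j$. The ring of analytic germs at $u_0$ is Noetherian, so for some $n$ all the $a_j$ lie in the ideal generated by $a_0,\dots,a_n$. Write
\[
G_z(u)=\sum_{j\le n}a_j(u)z^j+z^{n+1}W(z,u).
\]
In the ring of germs at $(0,u_0)$, the function $W$ lies in the ideal $(a_0,\dots,a_n,z^k)$ for every $k$. By Krull's intersection theorem it lies in $(a_0,\dots,a_n)$. Thus $|W(z,u)|\le CA(u)$ near $(0,u_0)$, where $A=\max_{j\le n}|a_j|$.

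Step 2 and the equivalence of norms on polynomials of degree at most $n$ give, for small $\delta$,
\[
2G_0(u)\ge\max_{|t|\le\delta}|G_{it}(u)|\ge(c\delta^n-C\delta^{n+1})A(u).
\]
Fixing $\delta$ small yields $A\le CG_0$ near $u_0$. Hence $|G_\beta-G_0|\le C\beta G_0$ there for small $\beta>0$. By compactness, $G_\beta\ge0$ on all of $\Sp$ for some $\beta\in(0,1)$.

By \eqref{eq:hom}, the function $\gamma(w)^\beta-\int|w^\top u|^\beta G_\beta(u)\,d\sigma(u)$ has Fourier transform supported at the origin. It is therefore a polynomial. Being homogeneous of degree $\beta$, it is zero. So $\gamma$ embeds in $L_\beta$.
\end{proof}

\section{Discussion}

\subsection{The effect of the degrees of freedom}

The value $\nu=2$ appears in \cite{laks} as a numerical boundary case. Theorem~\ref{thm:t} shows that it is also the structural boundary. For $\nu\ge2$, if all portfolio losses are scaled $t_\nu$ variables, then one scatter matrix determines every tangent space and every value of $D_1$. For $\nu<2$, the same one-dimensional laws are compatible with any small smooth even perturbation of the VaR function. For example, all long-only portfolios can have exactly the loss distributions of a multivariate $t_\nu$ model, while other portfolios have $t_\nu$ losses on a different scale from the one that model predicts.

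\subsection{What the directions of the returns reveal}

Under Q-Q orthogonality, \eqref{eq:D1} shows that the directions $R_i/\|R_i\|$ identify all ratios of VaR between portfolios, with no moment assumption. The directions cannot, however, confirm the property itself. Positive smooth even densities are dense in $L_1(\sigma)$ among even densities. By Theorem~\ref{thm:dini}, a test of Q-Q orthogonality based only on the directions of an i.i.d.\ sample has power at most its size against every symmetric absolutely continuous alternative.

\subsection{Limitations}

The laws in Theorem~\ref{thm:dini} may have extremely heavy tails, and those in Theorem~\ref{thm:moment}(i) must. They mark the limits of Q-Q orthogonality and are not offered as models of market returns. We also do not characterize all standards. Our results do not decide the general non-analytic gauge whose angular measure is singular or has a density with zeros. We do not know whether Theorem~\ref{thm:moment}(ii) extends from real-analytic to $C^\infty$ gauges.

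\appendix

\section{Smoothness of the Standards}

\begin{lemma}\label{lem:C1}
If $g\in\mathcal G$ is Dini, then $h_g\in C^1(\Sp)$.
\end{lemma}

\begin{proof}
The smooth functions $\frac12\int\log\{(w^\top u)^2+\epsilon^2\}\,g(u)\,d\sigma(u)$ converge to $h_g$ uniformly on $\Sp$ as $\epsilon\to0$. Let $\bar u$ be the reflection of $u$ in $w^\perp$. Their derivative in a unit direction $v\perp w$ equals
\[
\frac12\int_\Sp\frac{(w^\top u)(v^\top u)}{(w^\top u)^2+\epsilon^2}\,\{g(u)-g(\bar u)\}\,d\sigma(u).
\]
This differs from its value at $\epsilon=0$ by at most $\int\epsilon^2(u_1^2+\epsilon^2)^{-1}\,\omega_g(2|u_1|)\,|u_1|^{-1}\,d\sigma(u)$. The bound does not depend on $w$ or $v$, and it tends to zero by Dini's condition. So the derivatives converge uniformly.
\end{proof}

\begin{lemma}\label{lem:Cp}
For $\lambda\ge20$, we have $\|h_{d_\lambda}\|_{C^{p-1}(\Sp)}\le C$.
\end{lemma}

\begin{proof}
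The supremum is bounded because $|d_\lambda|\le1$. Let $D$ be a product of $j$ infinitesimal rotations, with $1\le j\le p-1$. Then $Dh_{d_\lambda}=h_{Db_\lambda}$. The function $Db_\lambda$ has integral zero, is bounded by $C\lambda^j$, and is supported in $B_\lambda=\{\|u'\|\le2/\lambda\}$. It therefore suffices to show, for $w\in\Sp$, that
\[
\int_{B_\lambda}\left|\log\frac{|w^\top u|}{\max\{|w_1|,1/\lambda\}}\right|d\sigma(u)\le C\lambda^{1-p}.
\]
If $|w_1|\ge10/\lambda$, the integrand is bounded. Otherwise, substitute $u'=v/\lambda$ on each of the two caps. On $\{\|v\|\le2\}$, the function $\lambda w^\top u$ is bounded, and its derivative in the direction $w'/\|w'\|$ is at least $1/2$. The logarithm of its absolute value thus has a bounded $L_1$ norm in $v$, and the Jacobian is at most $C\lambda^{1-p}$.
\end{proof}

\end{document}
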